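# Lower Bounds and a Hybrid Method for Smooth Pseudomonotone Equilibrium Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations a deterministic method needs to find an approximate common solution of an equilibrium problem and a fixed point problem in an infinite-dimensional Hilbert space. The mapping is nonexpansive. The bifunction is pseudomonotone, Lipschitz-type continuous with constant $c$, and convex in its second variable with an $L$-Lipschitz gradient. Accuracy is measured by the two residuals of the hybrid extragradient method with step size $\lambda\in[1/L,1/c]$. For initial distance $D$ and accuracy $\varepsilon\le\lambda cD/200$, the optimal number of evaluations of the mapping and the diagonal gradient has order $(1+\lambda\sqrt{cL})D^2/\varepsilon^2$. A new hybrid method attains this order. When $\lambda$ is comparable to $1/c$, the order remains optimal even if gradients are available off the diagonal. The lower bounds use monotone bifunctions.

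2020 Mathematics Subject Classification: 65K15, 90C33, 90C60, 47H09

Keywords and phrases: Equilibrium problems, pseudomonotone, Lipschitz-type continuous, nonexpansive mapping, hybrid method, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $f:C\times C\to\mathbb R$, and let $T:C\to C$ be nonexpansive. Write $\mathrm{Sol}(f,C)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Our problem is:
$$\text{Find } x^*\in\Omega:=\mathrm{Sol}(f,C)\cap\mathrm{Fix}(T).$$

Anh [2] combined the extragradient step of [13] with the hybrid projection of [10]. His method computes
$$\begin{cases}y^n=\operatorname{argmin}\{\lambda_nf(x^n,y)+\frac12\|y-x^n\|^2:y\in C\},\\ t^n=\operatorname{argmin}\{\lambda_nf(y^n,t)+\frac12\|t-x^n\|^2:t\in C\},\end{cases}$$
applies $T$ to $t^n$, and projects $x^0$ onto a set containing $\Omega$. For a Lipschitz-type constant $c$, it allows step sizes up to $1/(2c)$. Its analysis rests on showing that the equilibrium residual $\|x^n-y^n\|$ and the fixed point residual tend to zero.

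The method treats the two strongly convex programs as single operations. If $f(x,\cdot)$ has an $L$-Lipschitz gradient and $\lambda\ge1/L$, each costs about $\sqrt{\lambda L}$ gradient evaluations by Nesterov's method [12]. Even with only $O(D^2/\varepsilon^2)$ iterations, where $D$ is the initial distance to $\Omega$ and $\varepsilon$ the accuracy, the total is about $\sqrt{\lambda L}\,D^2/\varepsilon^2$. Can this cost be reduced by sharing work between iterations?

For a single monotone problem, related questions are well studied. Acceleration and sliding turn such products into sums when the operator is given as a gradient plus a monotone part [5, 7, 8]. For saddle point problems with curvature $L$ and coupling $c$, a factor $\sqrt{cL}$ appears in the upper bound of Wang and Li [15], and the preprint [18] shows that a mixed term is necessary for nonlinear coupling. Linear operators with nearly real spectrum are treated in [3]. Products of $\varepsilon^{-2}$ with the square root of a condition number occur in weakly convex minimization [17]; see also [4]. There they come from nonconvexity. We know of no corresponding result for the common solution problem.

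In this paper, we answer the question for deterministic methods in infinite dimension, under the smoothness assumption of Section 2, for $1/L\le\lambda\le1/c$ and $\varepsilon\le\lambda cD/200$.

- For methods that evaluate $T$ and the diagonal gradient $\nabla_2f(x,x)$, the optimal cost has order $(1+\lambda\sqrt{cL})D^2/\varepsilon^2$.
- At the largest steps, $\lambda\asymp1/c$, the cost $\sqrt{L/c}\,D^2/\varepsilon^2$ cannot be reduced even by evaluating $f$ and $\nabla_2f$ at arbitrary pairs. This holds already for monotone $f$, with $T$ the projection onto a known hyperplane.
- At $\lambda=1/\sqrt{cL}$, the entire factor $\sqrt{\lambda L}=(L/c)^{1/4}$ can be removed.

For a monotone Lipschitz equation alone, $O(1/\varepsilon)$ evaluations suffice [16]. In our examples, the exponent $2$ comes from requiring both residuals to be small at the same point.

## 2. Preliminaries

Fix $0<c\le L$. We assume the following, for all points of $C$.

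(i) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

(ii) $f$ is Lipschitz-type continuous: $f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2$.

(iii) $f(x,\cdot)$ is convex on $C$ and is the restriction of a differentiable function, whose gradient satisfies
$$\|\nabla_2f(x,y)-\nabla_2f(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}.$$

(iv) $T:C\to C$ is nonexpansive and $\Omega\ne\emptyset$.

These are the assumptions of [2], with smoothness added. Conditions (i) and (ii) give $f(x,x)=0$. The mapping $F(x):=\nabla_2f(x,x)$ is $L$-Lipschitz, and $f(x,y)\ge\langle F(x),y-x\rangle$. Moreover,
$$\mathrm{Sol}(f,C)=\{u\in C:\langle F(y),y-u\rangle\ge0\ \ \forall y\in C\}.\tag{2.1}$$
One inclusion follows from (i). For the other, let $y$ tend to $u$ along a segment. In particular, $\Omega$ is closed and convex.

Fix $\lambda\in[1/L,1/c]$, and put
$$y_\lambda(x)=\operatorname{argmin}\{\lambda f(x,y)+\tfrac12\|y-x\|^2:y\in C\},$$
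$$\mathrm{Err}(x)=\max\{\|x-y_\lambda(x)\|,\ \|x-Tx\|\}.$$
Let $N_C$ denote the normal cone. Monotonicity of $\nabla_2f(x,\cdot)+N_C$ gives
$$\|x-y_\lambda(x)\|\le\lambda\|F(x)+\omega\|\qquad\forall\omega\in N_C(x).\tag{2.2}$$

**Definition 2.1.** A *diagonal call* at $x\in C$ returns $F(x)$ and $Tx$. A *two-point call* at $(x,y)\in C\times C$ returns $f(x,y)$, $\nabla_2f(x,y)$ and $Tx$.

A *method* is a deterministic procedure that knows $C$, a point $x^0\in C$ and the parameters, and learns about $f$ and $T$ only through calls. All other operations, including projections, are free.

Let $\mathcal N_1$ (respectively $\mathcal N_2$) be the least number of diagonal (respectively two-point) calls with which some method outputs a point with $\mathrm{Err}\le\varepsilon$, for every problem satisfying (i)–(iv) and $\operatorname{dist}(x^0,\Omega)\le D$.

Clearly $\mathcal N_2\le\mathcal N_1$. All implied constants below are absolute.

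Put $E=(I-T)/\lambda$. Nonexpansiveness of $T$ is equivalent to
$$\langle E(x)-E(y),x-y\rangle\ge\tfrac\lambda2\|E(x)-E(y)\|^2.\tag{2.3}$$

Our method replaces the two programs of [2] by an inexact resolvent of $F+E+N_C$, with a relative error test of the type used by Solodov and Svaiter [14]. Its cut is deepened by the fixed point residual.

**Algorithm 2.1.** *Initialization.* Choose $x^0\in C$ and put $\nu=900c$.

*Step 1.* By Lemma 3.2 below, find $y^n\in C$ and $\omega^n\in N_C(y^n)$ such that $v^n=F(y^n)+E(y^n)+\omega^n$ satisfies
$$\|v^n-\nu(x^n-y^n)\|\le\tfrac\nu3\|x^n-y^n\|.\tag{2.4}$$

*Step 2.* Set
$$P_n=\{z\in C:\langle v^n,y^n-z\rangle\ge\tfrac1{2\lambda}\|y^n-Ty^n\|^2\},$$
$$Q_n=\{z\in C:\langle x^n-z,x^0-x^n\rangle\ge0\}.$$
Compute $x^{n+1}=\Pr_{P_n\cap Q_n}(x^0)$ and return to Step 1.

For a continuous $A:C\to H$, define the line integral
$$I_A(x,y)=\int_0^1\langle A(x+\tau(y-x)),y-x\rangle\,d\tau.$$
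It changes sign when $x$ and $y$ are exchanged, and it is additive along segments. We say that $A$ has *curl at most $K$* if
$$|I_A(x,z)-I_A(x,y)-I_A(y,z)|\le K\|x-y\|\,\|y-z\|\qquad\forall x,y,z\in C.$$
Adding a constant vector or a multiple of the identity to $A$ does not affect this property.

**Lemma 2.1.** *Under (i)–(iii), the mapping $F+2cI$ is monotone, and $F$ has curl at most $56c$.*

*Proof.* Let $a$ be the supremum of $(f(x,y)-I_F(x,y))/\|x-y\|^2$ over $x\ne y$. By (iii), $a\le L$. Applying (ii) at the midpoint of $x$ and $y$ gives $a\le a/2+c/2$. Hence
$$\langle F(x),y-x\rangle\le f(x,y)\le I_F(x,y)+c\|x-y\|^2.\tag{2.5}$$
Adding the same inequality with $x$ and $y$ exchanged proves the first assertion.

Consider a quadrilateral $p_1,\dots,p_4$ in $C$, with $p_5=p_1$, and let $\Sigma$ be the sum of its squared sides. Since $\|p_1-p_3\|^2\le\Sigma$, three applications of (ii) give
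$$\sum_i f(p_i,p_{i+1})\ge f(p_1,p_3)+f(p_3,p_1)-c\Sigma\ge-3c\Sigma.$$
By (2.5), used for both orientations, $|\sum_iI_F(p_i,p_{i+1})|\le4c\Sigma$.

Now take $x,y,z\in C$. By symmetry, we may assume $\|x-y\|\ge b:=\|y-z\|>0$. Divide each of $[x,y]$ and $[x,z]$ into $m=\lceil\|x-y\|/b\rceil$ equal parts, and join corresponding points. This cuts the triangle into $m\le2\|x-y\|/b$ quadrilaterals, each with $\Sigma\le7b^2$. The integrals over interior edges cancel, so the integral around the triangle is at most $28cb^2m\le56c\|x-y\|b$ in absolute value. ∎

## 3. Main results

The first two lemmas implement Step 1. In both, $A:C\to H$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $\Lambda\ge\mu$, and has curl at most $K\le\mu/16$. We write $s$ for the unique solution of the variational inequality $VI(A+E,C)$.

The first proof combines Nesterov's scheme [12] with Lan's sliding procedure [7]. A line integral takes the place of the objective function.

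**Lemma 3.1.** *Given $p_0\in C$, one can compute $p\in C$ with $\|p-s\|\le\frac12\|p_0-s\|$ by $O(\sqrt{\Lambda/\mu}+1/(\lambda\mu))$ evaluations of $A$ and $T$.*

*Proof.* Put
$$N=\lceil12\sqrt{\Lambda/\mu}\,\rceil,\qquad a_k=\frac{k}{8\Lambda},\qquad S_k=a_1+\dots+a_k,\qquad S_0=0.$$
Then $9\le\mu S_N<12$. Start with $z_0=p_0$. At step $k=1,\dots,N$, put
$$w=\frac{S_{k-1}p_{k-1}+a_kz_{k-1}}{S_k},\quad m=\lceil2a_k/\lambda\rceil,\quad\beta=2^{1/m}-1,\quad\tau=2a_k\beta.$$
Since $\beta\le1/m$, we have $\tau\le\lambda$. Starting from $u_0=z_{k-1}$, let $u_j$, for $1\le j\le m$, minimize over $u\in C$ the function
$$\tau\langle A(w)+E(u_{j-1}),u\rangle+\tfrac\beta2\|u-z_{k-1}\|^2+\tfrac12\|u-u_{j-1}\|^2.$$
This is one projection onto $C$. Set
$$z_k=u_m,\qquad\tilde z=\sum_{j=1}^m\beta(1+\beta)^{j-1}u_j,\qquad p_k=\frac{S_{k-1}p_{k-1}+a_k\tilde z}{S_k}.$$
The weights in $\tilde z$ sum to one. Altogether we use $N$ evaluations of $A$ and at most $N+24/(\lambda\mu)$ evaluations of $T$.

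For the analysis, put $\hat A=A+E(s)$. By (2.3),
$$\langle E(u_{j-1})-E(s),u_j-s\rangle\ge-\tfrac1{2\lambda}\|u_j-u_{j-1}\|^2.$$
The function minimized by $u_j$ is $(1+\beta)$-strongly convex. Comparing its values at $u_j$ and $s$, and using $\tau\le\lambda$, we get
$$\tau\langle\hat A(w),u_j-s\rangle+\tfrac\beta2\|u_j-z_{k-1}\|^2\le\tfrac\beta2\|z_{k-1}-s\|^2+\tfrac12\|u_{j-1}-s\|^2-\tfrac{1+\beta}2\|u_j-s\|^2.$$
Multiply by $\frac12(1+\beta)^{j-1}$ and sum over $j$. With $\Delta=\|\tilde z-z_{k-1}\|$, convexity gives
$$a_k\langle\hat A(w),\tilde z-s\rangle+\tfrac14\Delta^2\le\tfrac12\|z_{k-1}-s\|^2-\tfrac12\|z_k-s\|^2.\tag{3.1}$$

Let $\phi(u)=I_{\hat A}(s,u)$. Since $s$ solves $VI(\hat A,C)$, we have $\phi(u)\ge\frac\mu2\|u-s\|^2$. With $\rho=\|w-s\|$, the assumptions on $A$ yield
$$\begin{aligned}\phi(p_k)&\le\phi(w)+\langle\hat A(w),p_k-w\rangle+\tfrac\Lambda2\|p_k-w\|^2+K\rho\|p_k-w\|,\\ \phi(w)&\le\phi(p_{k-1})+\langle\hat A(w),w-p_{k-1}\rangle+K\rho\|w-p_{k-1}\|,\\ \phi(w)&\le\langle\hat A(w),w-s\rangle-\tfrac\mu2\rho^2.\end{aligned}$$
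Add these with weights $S_k$, $S_{k-1}$ and $a_k$. Note that
$$S_k\|p_k-w\|=a_k\Delta,\qquad S_{k-1}\|w-p_{k-1}\|\le a_k(\rho+\|z_{k-1}-s\|),\qquad\frac{\Lambda a_k^2}{2S_k}\le\frac18.$$
Put $V_k=S_k\phi(p_k)+\frac12\|z_k-s\|^2$. Using (3.1) and then $K\le\mu/16$, we obtain
$$\begin{aligned}V_k&\le V_{k-1}-\tfrac18\Delta^2+a_k\left[-\tfrac\mu4\rho^2+K\rho(\Delta+\|z_{k-1}-s\|)\right]\\&\le V_{k-1}-\tfrac18\Delta^2+\tfrac{a_k\mu}{128}(\Delta^2+2V_{k-1})\le\left(1+\tfrac{a_k\mu}{64}\right)V_{k-1}.\end{aligned}$$
Thus $\frac92\|p_N-s\|^2\le V_N\le2V_0=\|p_0-s\|^2$, and we take $p=p_N$. ∎

The next proof uses accumulative regularization [1, 9] to obtain a small residual without a logarithmic factor.

**Lemma 3.2.** *Given $x\in C$, one can compute $y\in C$ and $\omega\in N_C(y)$ with*
$$\|A(y)+E(y)+\omega\|\le\tfrac\mu3\|x-y\|$$
*by $O(\sqrt{\Lambda/\mu}+1/(\lambda\mu))$ evaluations of $A$ and $T$.*

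*Proof.* Put $\mu_j=2^j\mu$, and let $J\ge1$ be least with $\mu_J\ge\Lambda+2/\lambda$. Set $A_0=A$ and $p_0=x$. For $j<J$, obtain $p_{j+1}$ from $p_j$ by applying Lemma 3.1 to $A_j$, seven times if $j=0$ and twice otherwise. Then define
$$A_{j+1}(u)=A_j(u)+\mu_j(u-p_{j+1}).$$
The mapping $A_j$ is $\mu_j$-strongly monotone and $(\Lambda+\mu_j)$-Lipschitz, with curl at most $K$. The costs of the stages are bounded by geometric series, whose sum has the stated order.

Let $G_j=A_j+E$, and let $s_j$ solve $VI(G_j,C)$. Adding the variational inequalities for $s_j$ and $s_{j+1}$ gives $\langle s_{j+1}-p_{j+1},s_j-s_{j+1}\rangle\ge0$. Hence
$$\|s_{j+1}-p_{j+1}\|^2+\|s_{j+1}-s_j\|^2\le\|s_j-p_{j+1}\|^2.$$
Put $\rho=\|x-s\|$ and $\delta_j=4^{-j}\rho/128$. By induction, all three distances in this inequality are at most $\delta_j$.

The mapping $G_J$ is $2\mu_J$-Lipschitz. Set
$$y=\Pr\nolimits_C\Big(p_J-\frac{G_J(p_J)}{2\mu_J}\Big),\qquad\omega=2\mu_J(p_J-y)-G_J(p_J)\in N_C(y).$$
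The map taking $p_J$ to $y$ is $2$-Lipschitz and fixes $s_J$. Thus $\|y-s_J\|\le2\delta_{J-1}$ and $\|y-p_J\|\le3\delta_{J-1}$. Also $\|y-p_{j+1}\|\le4\delta_j$ for every $j<J$. It follows that
$$\|G_0(y)+\omega\|\le4\mu_J\|y-p_J\|+\sum_{j<J}\mu_j\|y-p_{j+1}\|\le\frac{24+8}{128}\mu\rho=\frac{\mu\rho}4.$$
Strong monotonicity gives $\|y-s\|\le\rho/4$, so $\rho\le\frac43\|x-y\|$. ∎

**Theorem 3.1.** *Suppose that (i)–(iv) hold, $1/L\le\lambda\le1/c$ and $\operatorname{dist}(x^0,\Omega)\le D$. Each iteration of Algorithm 2.1 uses $O(\sqrt{L/c}+1/(\lambda c))$ diagonal calls. The computable numbers*
$$r_n=\max\{\lambda\|F(y^n)+\omega^n\|,\ \|y^n-Ty^n\|\}\ge\mathrm{Err}(y^n)$$
*satisfy $\sum_nr_n^2=O(\lambda cD^2)$.*

*If, in addition, $f$ is monotone or every $f(\cdot,z)$ is sequentially weakly upper semicontinuous, then $x^n$ and $y^n$ converge strongly to $\Pr_\Omega(x^0)$.*

*Proof.* By Lemma 2.1, the mapping $A(u)=F(u)+\nu(u-x^n)$ satisfies the hypotheses of Lemma 3.2, with $\mu=898c$, $\Lambda=L+\nu$ and $K=56c$. This gives (2.4) at the stated cost.

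By (2.1) and (2.3), $\Omega\subseteq P_n$. The projection inequality then gives $\Omega\subseteq Q_n$ by induction. Thus the algorithm is well defined, and $\|x^n-x^0\|\le\operatorname{dist}(x^0,\Omega)$. Put $\Delta_n=\|x^{n+1}-x^n\|$. Since $x^{n+1}\in Q_n$,
$$\|x^{n+1}-x^0\|^2\ge\|x^n-x^0\|^2+\Delta_n^2,$$
and so $\sum_n\Delta_n^2\le D^2$.

Squaring (2.4) gives $\|v^n\|^2\le2\nu\langle v^n,x^n-y^n\rangle$. Since $x^{n+1}\in P_n$,
$$\|v^n\|\Delta_n\ge\langle v^n,x^n-x^{n+1}\rangle\ge\frac{\|v^n\|^2}{2\nu}+\frac{\|y^n-Ty^n\|^2}{2\lambda}.$$
Consequently $\|v^n\|\le2\nu\Delta_n$ and $\|y^n-Ty^n\|\le\sqrt{\lambda\nu}\,\Delta_n$. As $\lambda\nu\le900$,
$$r_n\le\lambda\|v^n\|+\|y^n-Ty^n\|\le61\sqrt{\lambda\nu}\,\Delta_n.$$
Together with (2.2), this proves the estimates.

By (2.4), $\|x^n-y^n\|\le3\Delta_n\to0$. Let $\bar x$ be a weak cluster point of $\{y^n\}$. Since $y^n-Ty^n\to0$, demiclosedness of $I-T$ [6] gives $T\bar x=\bar x$. For every $z\in C$,
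$$f(y^n,z)\ge\langle F(y^n)+\omega^n,z-y^n\rangle\to0.$$
Under weak upper semicontinuity, this gives $f(\bar x,z)\ge0$. If $f$ is monotone, then $\langle F(z),y^n-z\rangle\le f(z,y^n)\le-f(y^n,z)$, and (2.1) applies. In both cases $\bar x\in\Omega$.

Finally, $\|x^n-x^0\|\le\operatorname{dist}(x^0,\Omega)$ forces every weak cluster point to equal $\Pr_\Omega(x^0)$. It also forces convergence of the norms $\|x^n-x^0\|$ to that distance. Hence the convergence is strong. ∎

We turn to lower bounds. Let $X=\ell^2\times\mathbb R$, let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put
$$X_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}\times\mathbb R.$$
Call a pair $(f,T)$ on $X$ a *chain* if $Tx$ and $\nabla_2f(x,y)$ lie in $X_{k+1}$ whenever $x,y\in X_k$. Call it a *diagonal chain* if this holds for $y=x$. The next lemma is the classical resisting oracle argument [11, 4].

**Lemma 3.3.** *Let $\dim H=\infty$. Suppose that $(f,T)$ satisfies (i)–(iv) on $X$, has a common solution of norm at most $D$, and has $\mathrm{Err}>\varepsilon$ on $X_N$. If it is a chain, then $\mathcal N_2>N$. If it is a diagonal chain, then $\mathcal N_1>N$.*

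*Proof.* Take $C=H$ and $x^0=0$. For a linear isometry $U:X\to H$, put
$$f_U(x,y)=f(U^*x,U^*y),\qquad T_U=I-U(I-T)U^*.$$
This problem satisfies the same assumptions, and its error at $x$ is $\mathrm{Err}(U^*x)$.

Fix the unit vector $U(0,1)$ in advance, and run a method that makes $N$ calls. When it submits call $k+1$, choose a unit vector $U(e_k,0)$ orthogonal to all previously chosen vectors and to all points submitted so far. All later vectors will also be orthogonal to these points. Hence $U^*$ maps the submitted points into $X_k$, and the answer is determined by the vectors already chosen.

After the output $\hat x$, choose the remaining vectors $U(e_k,0)$, $k\ge N$, in the same way and also orthogonal to $\hat x$. Then $U^*\hat x\in X_N$, so the method fails. ∎

The main example needs a bifunction whose solution decays slowly although its gradients reveal only one coordinate at a time. Put
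$$\alpha=L/40,\qquad\eta=\sqrt{c/L}.$$
Let $S$ be the forward shift on $\ell^2$, and set $B=I-S$ and $R=\eta(\eta I+B)^{-1}$. Since $B$ is monotone, $\|R\|\le1$ and $\|I-R\|\le1$. Since $B^*=-S^*B$,
$$RB=BR=\eta(I-R),\qquad\|RB\|\le\eta,\qquad\|B^*R\|\le\eta.\tag{3.2}$$
Both $B$ and $R$ are power series in $S$. Hence their adjoints preserve each $\operatorname{span}\{e_0,\dots,e_k\}$.

Define $\Gamma(s,t)=s^3t/(s^2+t^2)$, with $\Gamma(0,0)=0$. This function is odd in $t$, and
$$\nabla\Gamma(0,t)=0,\qquad|\Gamma(s,t)-st|\le t^2/2,\qquad\nabla\Gamma\text{ is 3-Lipschitz}.\tag{3.3}$$
For the last claim, write $\Gamma=st/2+\rho^2\sin(4\vartheta)/8$ in polar coordinates. The Hessian of the first term has norm $1/2$. In the polar frame, the Hessian of the second has diagonal entries $\frac14\sin4\vartheta$ and $-\frac74\sin4\vartheta$, and off-diagonal entry $\frac12\cos4\vartheta$. Its norm is therefore at most $9/4$.

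For $u,u'\in\ell^2$, write $\bar u=(u+u')/2$ and $d=u'-u$, and set
$$g(u,u')=\alpha\Big[\langle B\bar u,Bd\rangle+\frac\eta4\langle B\bar u,d\rangle-\frac14\sum_{i\ge0}\Gamma\big((B\bar u)_i,(RBd)_i\big)\Big].$$

**Lemma 3.4.** *The bifunction $g$ has the following properties.*

(a) *$g(u,u')=-g(u',u)$, and $g(u,\cdot)$ is convex.*

(b) *It satisfies (ii) with constant $c/40$, and (iii) with constant $L/4$.*

(c) *If $u,u'\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$, then $\nabla_2g(u,u')\in\operatorname{span}\{e_0,\dots,e_k\}$.*

(d) *Let $0<t\le\eta/2$ and $\xi=((1-t)^i)_{i\ge0}$. There is $\mu$ with $\alpha\eta t/8\le\mu\le c/40$ such that $\nabla_2g(h\xi,h\xi)+\mu h\xi$ is a multiple of $e_0$ for every $h\in\mathbb R$.*

*Proof.* (a) Antisymmetry holds because $\Gamma$ is odd in its second argument. As functions of $u'$, the first two terms in the brackets equal $\frac12\|Bu'\|^2$ and the convex function $\frac\eta8\langle Bu',u'\rangle$, up to affine terms. By (3.3) and $\|R\|\le1$, the third term becomes convex on adding
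$$\tfrac12\cdot\tfrac34\cdot\tfrac54\|Bu'\|^2\le\tfrac12\|Bu'\|^2.$$

(b) Put $G=\frac{\alpha\eta}4R^*B$. By (3.2), $\|G\|\le c/160$. Replacing $\Gamma(s,t)$ by $st$, and using (3.2) and (3.3), gives
$$g(u,u')=\tfrac\alpha2\big(\|Bu'\|^2-\|Bu\|^2\big)+\langle Gu,d\rangle+r(u,u'),\qquad|r(u,u')|\le\tfrac c{160}\|d\|^2.\tag{3.4}$$
These three terms satisfy (ii) with constants $0$, $c/320$ and $3c/160$. Their sum is less than $c/40$.

Let $\Gamma_1,\Gamma_2$ be the sequences of partial derivatives of $\Gamma$ at the points $((B\bar u)_i,(RBd)_i)$. Then
$$\nabla_2g(u,u')=\alpha\Big[B^*Bu'+\tfrac\eta4\big(B\bar u+\tfrac12B^*d\big)-\tfrac14\big(\tfrac12B^*\Gamma_1+(RB)^*\Gamma_2\big)\Big].\tag{3.5}$$
In the sense of (iii), the three terms in brackets have Lipschitz constants at most $4$, $1$ and $\frac14\sqrt2\cdot3\sqrt8=3$. Since $8\alpha<L/4$, this proves (b).

(c) For $i>k$ we have $(B\bar u)_i=0$. By (3.3), the $i$th entries of $\Gamma_1$ and $\Gamma_2$ then vanish. The claim follows from (3.5).

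(d) By (3.4), $\nabla_2g(u,u)=\alpha(B^*+\frac\eta4R^*)Bu$, which is linear in $u$. We have
$$B\xi=\frac{e_0-t\xi}{1-t},\qquad B^*\xi=t\xi,\qquad R^*\xi=\frac\eta{\eta+t}\xi.$$
Also, $e_0$ is an eigenvector of $B^*$ and $R^*$. Hence we may take
$$\mu=\frac\alpha{1-t}\Big(t^2+\frac{\eta^2t}{4(\eta+t)}\Big).$$
This number lies between $\alpha\eta t/8$ and $\alpha\eta^2=c/40$. ∎

**Theorem 3.2.** *Let $\dim H=\infty$, $1/L\le\lambda\le1/c$ and $0<\varepsilon\le\lambda cD/200$. Then*
$$\mathcal N_1\asymp\big(1+\lambda\sqrt{cL}\big)\frac{D^2}{\varepsilon^2},\qquad\Big(1+(\lambda c)^2\sqrt{L/c}\Big)\frac{D^2}{\varepsilon^2}\lesssim\mathcal N_2\le\mathcal N_1.$$
*In particular, $\mathcal N_2\asymp\sqrt{L/c}\,D^2/\varepsilon^2$ if $\lambda\ge1/(4c)$, and $\mathcal N_2\asymp D^2/\varepsilon^2$ if $\lambda\le1/\sqrt{cL}$.*

*The lower bounds hold for $C=H$ and monotone $f$. For the terms containing $L$, the mapping $T$ can be the projection onto a hyperplane known to the method.*

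*Proof.* **Upper bound.** Stop Algorithm 2.1 when $r_n\le\varepsilon$. Since $\lambda cD^2/\varepsilon^2\ge1$, Theorem 3.1 shows that this takes $O(\lambda cD^2/\varepsilon^2)$ iterations. Multiplying by the cost of one iteration gives the bound for $\mathcal N_1$.

In the rest of the proof, we write points of $X$ as $x=(u,\zeta)$ and $y=(u',\zeta')$.

**The term $D^2/\varepsilon^2$.** Put $N=\lfloor D^2/(10\varepsilon^2)\rfloor$ and $h=D/\sqrt{N+1}$, so that $h>3\varepsilon$. Define
$$f(x,y)=\frac{\zeta'^2-\zeta^2}{2\lambda},\qquad T(u,\zeta)=\big((h,u_0,\dots,u_{N-1},0,0,\dots),\ u_N-h\big).$$
This is a chain satisfying (i)–(iv), and $f$ is monotone. The common solution $(h(e_0+\dots+e_N),0)$ has norm $D$. On $X_N$,
$$\mathrm{Err}(x)\ge\max\{|\zeta|/2,\ |\zeta+h|\}\ge h/3>\varepsilon.$$
Lemma 3.3 gives $\mathcal N_1\ge\mathcal N_2>D^2/(10\varepsilon^2)$.

**The terms containing $L$.** Let $T(u,\zeta)=(u,0)$. We treat two cases together:
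$$(\theta,\kappa)=(0,c/4)\ \text{ for }\mathcal N_2,\qquad(\theta,\kappa)=(1,1/(4\lambda))\ \text{ for }\mathcal N_1.$$
In both cases, $c/4\le\kappa\le L/4$ and $\lambda\kappa\le1/4$. Put
$$\sigma=\frac{5\varepsilon}{\lambda D},\qquad N=\Big\lfloor\frac{\kappa\lambda^2\sqrt{cL}\,D^2}{4000\,\varepsilon^2}\Big\rfloor,\qquad t=\frac1{2N}.$$
The restriction on $\varepsilon$ gives $\sigma\le c/40$ and $N\ge1/\eta$. Take $\xi$ and $\mu$ from Lemma 3.4(d). Then
$$\mu\ge\frac{\sqrt{cL}}{640N}\ge\frac{\sigma^2}{4\kappa}.\tag{3.6}$$

Let $u^*=D\xi/\|\xi\|$, and define $b$ by $\nabla_2g(u^*,u^*)+\mu u^*=be_0$. Let $a$ be the unit vector obtained by setting the first $N$ coordinates of $\xi$ to zero and normalizing. Then
$$\langle a,u^*\rangle=(1-t)^ND\ge D/2.$$
Set
$$M(u,\zeta)=(\mu u,\ \sigma\langle a,u\rangle+\kappa\zeta),\qquad p=(be_0,\ \sigma\langle a,u^*\rangle),$$
$$f(x,y)=g(u,u')+\big\langle M\big(x+\tfrac\theta2(y-x)\big)-p,\ y-x\big\rangle.$$
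The last coordinate of $F(x)$ is $\sigma\langle a,u-u^*\rangle+\kappa\zeta$. It detects the missing tail of $u^*$, and $T$ prevents it from being cancelled by moving $\zeta$.

We check the assumptions. By (3.6), $M$ is monotone. Together with Lemma 3.4(a), this shows that $f(x,\cdot)$ is convex and that
$$f(x,y)+f(y,x)=-(1-\theta)\langle M(y-x),y-x\rangle\le0.$$
Next, $\|M\|\le\kappa+\sigma$. The second term of $f$ satisfies (ii) with constant $\|M\|/2$ if $\theta=0$, and with constant $\|M-M^*\|/4=\sigma/4$ if $\theta=1$. Both constants are at most $c/2$. The same term satisfies (iii) with constant $2\|M\|\le3L/4$. By Lemma 3.4(b), conditions (i)–(iii) hold.

We have $F(u^*,0)=0$, so $(u^*,0)$ is a common solution of norm $D$. By Lemma 3.4(c), the pair $(f,T)$ is a chain if $\theta=0$ and a diagonal chain if $\theta=1$.

Let $x\in X_N$, so that $\langle a,u\rangle=0$, and write $y_\lambda(x)-x=(d,\delta)$. The last coordinate of the optimality condition $y_\lambda(x)-x=-\lambda\nabla_2f(x,y_\lambda(x))$ reads
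$$\lambda\sigma\langle a,u^*\rangle=(1+\theta\lambda\kappa)\delta+\tfrac12\theta\lambda\sigma\langle a,d\rangle+\lambda\kappa\zeta.$$
The left side is at least $5\varepsilon/2$. Since $|\zeta|=\|x-Tx\|$, the right side is at most $2\,\mathrm{Err}(x)$. Thus $\mathrm{Err}>\varepsilon$ on $X_N$, and Lemma 3.3 yields
$$\mathcal N_1>\frac{\lambda\sqrt{cL}\,D^2}{16000\,\varepsilon^2},\qquad\mathcal N_2>\frac{(\lambda c)^2\sqrt{L/c}\,D^2}{16000\,\varepsilon^2}.$$
In that lemma, $T_U$ is the projection onto the orthogonal complement of $U(0,1)$, a vector fixed in advance. ∎

**Remark 3.1.** Theorem 3.2 does not determine $\mathcal N_2$ for $1/\sqrt{cL}\ll\lambda\ll1/c$. Its lower bounds do not cover randomized methods, derivatives of $f$ in the first variable, or the subclass $T=I$.

## 4. Applications

We first consider variational inequalities. Theorem 4.1 of [2] treats a monotone $L$-Lipschitz mapping with step sizes below $1/L$. The next result determines the cost for larger values of $\lambda$ when the Jacobian is nearly symmetric. Put
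$$\mathrm{Res}(x)=\max\{\lambda\operatorname{dist}(0,F(x)+N_C(x)),\ \|x-Tx\|\}.$$

**Theorem 4.1.** *Let $H$ and the parameters be as in Theorem 3.2. Consider monotone, $L$-Lipschitz, continuously differentiable mappings $F$ with $\|F'(x)-F'(x)^*\|\le c$ on $C$, and nonexpansive mappings $T:C\to C$. Suppose that some fixed point of $T$ within distance $D$ of $x^0$ solves $VI(F,C)$. Then the optimal worst-case number of evaluations of $F$ and $T$ with which a deterministic method finds a point with $\mathrm{Res}\le\varepsilon$ has order $(1+\lambda\sqrt{cL})D^2/\varepsilon^2$. The lower bound holds for affine $F$ and $T$.*

*Proof.* By Stokes' theorem, $F$ has curl at most $c/2$. The estimates for $r_n$ in Theorem 3.1 use only the Lipschitz continuity of $F$, the conclusions of Lemma 2.1, and the inequality in (2.1). All of these hold here, and $\mathrm{Res}(y^n)\le r_n$. This gives the upper bound.

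In both constructions of Theorem 3.2, $F$ and $T$ are affine, $F$ is monotone and $L$-Lipschitz, and $\|F'-F'^*\|\le c/80+c/40\le c$. By (2.2), $\mathrm{Res}\ge\mathrm{Err}$ for these examples. This gives the lower bound. ∎

Finally, ill-conditioning of the subproblems alone does not force the product in Theorem 3.2. For convex minimization, the two costs add.

**Theorem 4.2.** *Let $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi$ is convex with $L$-Lipschitz gradient. Suppose that (iv) holds, $\operatorname{dist}(x^0,\Omega)\le D$, $\lambda>0$ and $0<\varepsilon\le D$. Then a point with $\mathrm{Err}\le\varepsilon$ can be found with $O(\sqrt{\lambda L}\,D/\varepsilon+D^2/\varepsilon^2)$ diagonal calls.*

*Proof.* Apply Lemma 3.2 at $x^0$ to $A(u)=\nabla\varphi(u)+\mu(u-x^0)$, with $K=0$ and $\mu=\varepsilon^2/(16\lambda D^2)$. The cost is as stated. We obtain $y\in C$ and $v\in\nabla\varphi(y)+E(y)+N_C(y)$ with
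$$\|v-\mu(x^0-y)\|\le\tfrac\mu3\|x^0-y\|.$$
Put $\rho=\|x^0-y\|$ and $u=\Pr_\Omega(x^0)$. By (2.1) and (2.3),
$$\tfrac23\mu\rho^2+\tfrac1{2\lambda}\|y-Ty\|^2\le\langle v,x^0-y\rangle+\langle v,y-u\rangle\le\tfrac43\mu\rho D.$$
Hence $\rho\le2D$, $\|y-Ty\|^2\le\varepsilon^2/3$ and $\lambda\|v\|\le\varepsilon/6$. By (2.2), $\mathrm{Err}(y)\le\lambda\|v\|+\|y-Ty\|<\varepsilon$. ∎
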